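# The Price of an Unknown Treatment-Free Model in Dynamic Treatment Regimes with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression methods for dynamic treatment regimes model the effect of each treatment, called the blip, and regard the remaining treatment-free function as a nuisance. With additive blips, a correct treatment model protects against any error in this nuisance. With binary outcomes and the usual link functions, only approximate protection has been available. We determine the sample size that full protection requires, over all estimators and for every analytic link.

Suppose there are $K$ stages and $k$ patient states per stage. Unless the link is of identity or log type, making the first decision correctly from a randomized trial takes about $\min(2^K,k)$ patients, even if all later blips are known. For identity and log links, a bounded number suffices. For the logit, probit and complementary log-log links we find the exact exponential rate in $K$. In observational data, two stages already raise the requirement from $\sqrt k$ to about $k$.

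For fixed $K$, estimating the blips from a trial takes order $k^{1-1/m}$ patients, where $m$ depends on the link. This degree is finite exactly when the inverse link has an algebraic addition theorem. It is 2 for the logit link, 9 for the robit link with two degrees of freedom, and infinite for the probit link.

## 1 Introduction

*Precision medicine* seeks to choose each treatment in light of what is known about the patient at the time. A *dynamic treatment regime* (DTR) is a sequence of such choices, and an *optimal* DTR maximizes the expected outcome.

There are two main ways to estimate one. Value-search methods (Zhang et al., 2013) reweight the patients who happened to follow a candidate regime. When $K$ treatments are assigned by fair coins, these patients form a fraction $2^{-K}$ of the sample. G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (Wallace and Moodie, 2015) instead use a blip model to correct the outcomes of patients who deviated. They use every patient, and they remain valid under a wrong treatment-free model if the treatment model is right.

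For binary outcomes, blips are naturally modelled on a scale such as the log odds, and here the second approach runs into difficulty. Robins (2000) observed that G-estimation does not carry over to logistic blips. Robins and Rotnitzky (2001) showed that the propensity score does not yield a doubly robust estimating function, even at one stage. Such functions do exist for a single-stage odds ratio (Tchetgen Tchetgen et al., 2010; Tan, 2019). However, they model treatment given the outcome, which randomization does not determine.

Jiang, Wallace and Thompson (2022) proposed the dynamic weighted generalized linear model (dWGLM) for the logit, probit, complementary log-log and robit links. Its balancing weights remove the first-order effect of a wrong treatment-free model and leave a second-order remainder. The authors raised the choice of link and the design of the study as topics for further work. The underlying question is whether some other estimator, link or design could deliver what G-estimation delivers for additive blips.

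We answer this question with nearly matching upper and lower bounds on sample size. For every link other than those of identity or log type, no method does substantially better than the cheaper of two options: weighting by the inverse probability of the whole treatment sequence, or learning the treatment-free function state by state. The obstacle affects the treatment decision itself. Learning the *size* of the blips has a further cost, which we determine for every link.

Several earlier results are close to ours.

- Zeng et al. (2024) studied a single treatment with a $k$-valued confounder. They showed that the average effect requires about $k$ patients, while about $\sqrt k$ suffice for a homogeneous additive effect. That a common odds ratio can be estimated from sparse strata is classical (Breslow, 1981).
- Chamberlain (2010) and Davezies et al. (2023) asked which links allow a fixed effect to be eliminated from a short panel. One step in our proof of Theorem 4 adapts Chamberlain's convexity argument.
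- Exponential lower bounds in the number of stages are known for other models in offline reinforcement learning (Wang et al., 2021; Jajoo, 2026). They do not cover a correctly specified blip model, where the answer depends on the link.

Our lower bounds use randomly drawn nuisance functions, as in Robins and Ritov (1997), with matched moments, as in Raskhodnikova et al. (2009). Exponents of the form $1-1/m$ arise for a similar reason in estimating Rényi entropies (Acharya et al., 2017).

Section 2 gives the setting, the results and an estimator. Section 3 evaluates the results for common links, and Section 4 discusses them. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and settings

We observe $n$ independent copies of $(X_1,A_1,\dots,X_K,A_K,Y)$. The treatments $A_j$ and the outcome $Y$ are binary, and $Y=1$ is a success. We write $X_j=(Z_j,S_j)$, where $Z_j\in\{1,\dots,L\}$ is a *tailoring variable* and $S_j\in\{1,\dots,k\}$ is the remaining *state*.

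The law of $A_j$ depends on the past only through $X_j$. The law of $X_{j+1}$, or of $Y$ when $j=K$, depends on the past only through $(X_j,A_j)$. This is no restriction if $S_j$ labels the whole history. Under consistency, sequential randomization and no interference, the quantities below have their usual causal meaning.

Define
$$Q_K(x,a)=\mathbb P(Y=1\mid X_K=x,A_K=a),\qquad V_j(x)=\max_aQ_j(x,a),$$
$$Q_j(x,a)=\mathbb E[V_{j+1}(X_{j+1})\mid X_j=x,A_j=a]\quad(j<K).$$
The link $g$ is real analytic on $(0,1)$ with $g'>0$, and $G=g^{-1}$. The blip model is
$$g\{Q_j(x,a)\}=f_j(x)+a\,\psi_j(z),\qquad x=(z,s). \tag{1}$$

Fix $\eta<\min(1/4,1/L)$ with $\eta>0$, and put $I=[\eta,1-\eta]$ and $w=g(1-\eta)-g(\eta)$. We assume that $Q_j$ and the propensity score $\pi_j(x)=\mathbb P(A_j=1\mid X_j=x)$ take values in $I$, and that $\mathbb P(Z_j=z)\ge\eta$. The treatment-free functions $f_j$ and the transition probabilities are otherwise unrestricted.

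In a *trial*, every $\pi_j$ is known to equal $1/2$. A doubly robust method must work in this case. In an *observational study*, the $\pi_j$ are unknown.

Let
$$R_t(p)=G\{g(p)+t\},\qquad \mu_j(z,a)=\max\{\psi_j(z),0\}-a\psi_j(z).$$
Here $\mu_j$ is the regret function, and (1) gives
$$V_j(x)=R_{\mu_j(z,a)}\{Q_j(x,a)\}\quad\text{for both values of }a. \tag{2}$$
We call $g$ *collapsible* if every $R_t$ is affine. Differentiating at $t=0$ shows that this holds exactly when $G(u)=a+bu$ or $G(u)=a+be^{cu}$ (compare Gail et al., 1984). No link that maps $(0,1)$ onto the real line is collapsible.

We study two sample sizes.

- $N_{\rm dec}(\delta)$ is the least $n$ for which some procedure, **given the true $\psi_2,\dots,\psi_K$**, finds the signs of all $\psi_1(z)$ with probability at least $3/4$, under every law in the model with $\min_z|\psi_1(z)|\ge\delta$.
- $N_{\rm blip}(\delta)$ is the least $n$ for which some procedure, given no blips, estimates all $\psi_j(z)$ to within $\delta$ with probability at least $3/4$, under every law in the model.

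Supplying the later blips can only strengthen a lower bound. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $g,\eta,L,\delta$ and $\varepsilon$. They never depend on $k$, and they depend on $K$ only in Theorem 3.

### 2.2 The cost of a treatment decision

**Theorem 1 (Sample size for the first decision).** *Fix $\varepsilon\in(0,1)$. For all sufficiently small $\delta$, and all $k$ and $K$, the following hold.*

*(a) If $g$ is collapsible, then $N_{\rm dec}\le C$ in a trial and $N_{\rm dec}\asymp\sqrt k$ in an observational study.*

*(b) If $g$ is not collapsible, then in a trial*
$$c\,\min\{2^K,\;k/K\}^{1-\varepsilon}\;\le\;N_{\rm dec}\;\le\;C\min\{2^K,\;K^3k\}.$$

*(c) If $g$ is not collapsible, then in an observational study $N_{\rm dec}\asymp\sqrt k$ for $K=1$, whereas for $K\ge2$*
$$c\,k^{1-\varepsilon}\le N_{\rm dec}\le CK^3k.$$

**Proof of Theorem 1:** See Appendix B.

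The upper bound $2^K$ in (b) comes from inverse probability weighting, which uses no treatment-free model. The bound $K^3k$ comes from saturated regressions, which use no treatment model. The lower bound shows that combining the two gains essentially nothing.

The reason is as follows. Suppose that the deviations of a patient have total regret $t$ and leave a success probability $p$. Undoing the deviations gives $R_t(p)$. When each state is seen only a few times, the data reveal only a few moments of $p$. These do not determine the mean of $R_t(p)$, which must then be learned from the rare patients who hardly deviated.

A nearly correct treatment-free model does not remove the problem. Suppose that $k$ is unrestricted and every $f_j$ is known to within a small $\rho$. The proof shows that a first-stage blip of order $\rho^2$ still requires $c\,2^{(1-\varepsilon)K}$ patients. A second-order error, like the one left by dWGLM, is therefore unavoidable in smaller samples.

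The same division of links governs the learning of a whole regime, and no choice of randomization probabilities changes it.

**Corollary 1 (Sample size for the whole regime).** *Let $L=1$, let $k$ be unrestricted, and suppose that no blips are supplied. We seek a regime whose success probability is within $\delta$ of optimal, with probability at least $3/4$.*

*If $g$ is collapsible, a trial of $CK^2$ patients suffices. Otherwise a trial of $CK2^K$ patients suffices, and for each $\varepsilon\in(0,1)$ and all small $\delta$, at least $c\,2^{(1-\varepsilon)K}$ are necessary. This lower bound holds for every design fixed before enrolment, including designs that depend on the patient's own history.*

**Proof of Corollary 1:** See Appendix B.

### 2.3 The exact rate of growth with the number of stages

Suppose now that $G$ is a distribution function on $\mathbb R$ with a positive log-concave density. This covers the logit, probit and complementary log-log links.

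In this subsection we require only $Q_1$ to lie in $I$, and we assume that $|\psi_j(z)|\le\Psi/(K-1)$ for $j\ge2$. Thus $\Psi$ bounds the combined effect of the later treatments. Let $N^*(\delta)$ be the supremum over $k$ of $N_{\rm dec}(\delta)$ for such a trial, and let $h(\beta)=-\beta\log_2\beta-(1-\beta)\log_2(1-\beta)$.

**Theorem 2 (Exact exponent).** *Let $0<\delta<w$. If $\delta>\Psi/2$, then $N^*(\delta)$ is bounded in $K$. If $\delta<\Psi/2$, then*
$$\lim_{K\to\infty}\frac1K\log_2N^*(\delta)=1-h(\delta/\Psi).$$

**Proof of Theorem 2:** See Appendix C.

A simple procedure attains this exponent. Keep the patients who deviated from the optimal later treatments at no more than a fraction $\beta$ of the stages, with $\beta$ just below $\delta/\Psi$. Then compare their success rates between the two first-stage arms.

### 2.4 The cost of the blip parameters

For $|\gamma|\le w$, the possible pairs of success probabilities in a state with blip $\gamma$ form the arc
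$$\Gamma_\gamma=\{(p_0,p_1)\in I^2:\ g(p_1)-g(p_0)=\gamma\}.$$
When the propensity score is unknown, the possible $2\times2$ tables form the surface
$$\Gamma^\dagger_\gamma=\{(\pi,\ (1-\pi)p_0,\ \pi p_1):\ \pi\in I,\ (p_0,p_1)\in\Gamma_\gamma\}.$$

The *degree* $m$ of the link is the least $M$ such that the moments of order at most $M$ of any probability distribution on any $\Gamma_\gamma$ determine $\gamma$. We set $m=\infty$ if there is no such $M$. The degree $m^\dagger$ is defined in the same way from $\Gamma_\gamma^\dagger$.

**Theorem 3 (Sample size for the blips).** *Fix $K$, and let*
$$e=\begin{cases}1-1/m&\text{in a trial},\\ 1-1/m^\dagger&\text{in an observational study with }K=1\text{ or a collapsible link},\\ 1&\text{in any other observational study}.\end{cases}$$
*If $e<1$, then $N_{\rm blip}(\delta)\asymp k^e$ for all small $\delta$. If $e=1$, then $ck^{1-\varepsilon}\le N_{\rm blip}(\delta)\le Ck$ for each $\varepsilon\in(0,1)$ and all small $\delta$.*

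**Proof of Theorem 3:** See Appendix D.

It remains to say which links have finite degree. Fix $u_0$ in the interior of $g(I)$. The function $G$ has an *algebraic addition theorem* if some nonzero polynomial $E$ satisfies
$$E\{G(u_0+u),\,G(u_0+v),\,G(u_0+u+v)\}=0\quad\text{for all small }u,v.$$
By a theorem of Weierstrass (see Phragmén, 1885; Ritt, 1927), a nonconstant analytic function has this property if and only if it is an algebraic function of $u$, of $e^{cu}$ for a complex $c$, or of an elliptic function $\wp(u)$.

**Theorem 4 (Links of finite degree).** *For every link, $\max(2,m)\le m^\dagger\le2m$. Moreover, $m=1$ if and only if $g$ is collapsible, and $m<\infty$ if and only if $G$ has an algebraic addition theorem.*

**Proof of Theorem 4:** See Appendix E.

### 2.5 An estimator based on matched sets

The following procedure attains the rates of Theorem 3 when $e<1$. Take $M=m$ in a trial and $M=m^\dagger$ otherwise. Let $\Phi_M(\theta)$ list the monomials of degrees $1$ to $M$ in a vector $\theta$. Let $\mathcal C_\gamma$ be the convex hull of $\Phi_M(\Gamma_\gamma)$ in a trial, and of $\Phi_M(\Gamma_\gamma^\dagger)$ otherwise. Start at $j=K$ and work backwards, with a fresh part of the sample at each stage.

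- **Step 1:** Construct a pseudo-outcome, with $\widetilde Y_K=Y$. In a trial, use $\widetilde Y_j=Y\prod_{i>j}2\,\mathbb I\{A_i=\hat a_i^{opt}(Z_i)\}$, where $\hat a_i^{opt}=\mathbb I(\hat\psi_i>0)$. In an observational study with a collapsible link, use $\widetilde Y_j=R_{\hat\mu_{j+1}+\dots+\hat\mu_K}(Y)$, with $R_t$ extended affinely.
- **Step 2:** Form $T=(2(1-A_j)\widetilde Y_j,\ 2A_j\widetilde Y_j)$ in a trial, and $T=(A_j,\ (1-A_j)\widetilde Y_j,\ A_j\widetilde Y_j)$ otherwise.
- **Step 3:** For each $z$, find disjoint sets of $M$ patients who have $Z_j=z$ and a common value of $S_j$.
- **Step 4:** In each set, estimate each monomial by multiplying the relevant coordinates of $T$, taking each factor from a different patient. Average over the sets to obtain $\widehat\Phi$.
- **Step 5:** Choose $\hat\psi_j(z)$ to minimize the distance from $\widehat\Phi$ to $\mathcal C_\gamma$ over $|\gamma|\le w$.

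## 3 Illustration with Common Link Functions

Table 1 gives the exponent of Theorem 3 for the links considered by Jiang et al. (2022), together with the log link.

**Table 1.** Exponent of $k$ in the sample size needed to estimate the blips.

| Link | Trial, any fixed $K$ | Observational, $K=1$ | Observational, $K\ge2$ |
|---|---|---|---|
| Identity, log | 0 | 1/2 | 1/2 |
| Logit | 1/2 | 1/2 | 1 |
| Robit, even degrees of freedom $\nu$ | below 1 (8/9 for $\nu=2$) | below 1 | 1 |
| Probit, complementary log-log, robit with odd $\nu$ | 1 | 1 | 1 |

For the logit link, the quadratic $p_1(1-p_0)-e^\gamma p_0(1-p_1)$ has the sign of $\gamma'-\gamma$ on $\Gamma_{\gamma'}$. Its product with $\pi(1-\pi)$ is quadratic in the coordinates of $\Gamma^\dagger_{\gamma'}$. Hence $m=m^\dagger=2$.

For even $\nu$, the Student distribution function is algebraic, so Theorem 4 applies. Appendix F shows that $m=9$ when $\nu=2$.

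For the last row, differentiating an addition theorem at $v=0$ shows that $\kappa(p)=G'\{g(p)\}$ must be algebraic. This function is the adjustment factor in the dWGLM weights. An algebraic function behaves like a power at each end of $(0,1)$. The probit link has $\kappa(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$, and the complementary log-log link has $\kappa(p)=-(1-p)\log(1-p)$, so both fail. For odd $\nu$, $G'$ is rational and $G$ is a rational function plus a multiple of $\arctan(u/\sqrt\nu)$. An algebraic relation between $G$ and $G'$ would make the arctangent algebraic.

Thus the logit and probit links, which usually give similar fits, have different exponents. For the logit link, knowing the treatment probabilities does not improve the exponent at one stage, but halves it at two or more.

## 4 Conclusion and Discussion

With a collapsible link, known blips and a correct treatment model allow every patient to inform the first decision, whatever the treatment-free function. No other analytic link has this property. For the other links, an analyst must essentially pay for inverse probability weights, learn the treatment-free function, or accept an error of second order in its misspecification.

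These are worst-case results. They do not say that dWGLM performs badly when its treatment-free model is good. They show that, in a long study, its guarantees must depend on that model.

Some gaps remain. The bounds in Theorem 1 match only up to $\varepsilon$ in the exponent and powers of $K$, and its upper bounds use the supplied later blips. We have not optimized the dependence on $\delta$ in Theorems 1 and 3. The estimator of Section 2.5 has the optimal order in $k$, but we have not studied its efficiency or its numerical performance.

## Appendix A. Preliminary lemmas

**Lemma 1 (Matched sets).** *Let $S$ take at most $k$ values, let $T$ be a bounded random vector, and put $\theta(s)=\mathbb E[T\mid S=s]$. For any $M$ and $\xi>0$, Steps 3 and 4 applied to $Ck^{1-1/M}$ observations give, with probability at least $1-\xi$, a vector within $\xi$ of the convex hull of $\{\Phi_M(\theta(s))\}$. Here $C$ depends only on $M$, $\xi$, and the dimension and bound of $T$.*

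*Proof.* Take a batch of Poisson size with mean $k^{1-1/M}$. The counts of the values of $S$ are independent Poisson variables, with means $\lambda_s$ that sum to $k^{1-1/M}$. By convexity $\sum_s\lambda_s^M\ge1$, and hence $\sum_s\min(1,\lambda_s)^M\ge1$.

Count $s$ reaches $M$ with probability at least $\min(1,\lambda_s)^M/(3M!)$. The batch therefore contains a matched set with probability at least $1-\exp\{-1/(3M!)\}$. Repeating batches, and bounding their total size by Markov's inequality, gives any prescribed number of sets with probability at least $1-\xi/2$.

Given all the values of $S$, the sets provide independent, bounded and unbiased estimates of vectors $\Phi_M(\theta(s))$. Chebyshev's inequality finishes the proof. ∎

**Lemma 2 (Matched moments).** *Suppose each patient has an observed label $\ell$, whose law does not depend on the parameters $\theta_\ell$ attached to the labels. Label $0$ has a fixed parameter, and every other label has probability at most $1/k'$. Consider two priors under which the other $\theta_\ell$ are independent, with the same moments up to order $M$ under both. Suppose the likelihood of every patient record outside a set $\mathcal B$ is an affine function of that patient's $\theta_\ell$. Then the two marginal laws of the data have total variation distance at most*
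$$n\,\mathbb P(\mathcal B)+n^{M+1}/k'^{\,M}.$$

*Proof.* Consider a data set with no record in $\mathcal B$ and no nonzero label occurring more than $M$ times. Its likelihood is a product over labels of polynomials of degree at most $M$, so it has the same mean under both priors. A union bound controls the probability of all other data sets. ∎

We use Lemma 2 as follows. Suppose each prior puts mass at least $0.95$ on a set of laws in the model, and no answer is correct for both sets. A procedure with success probability $3/4$ then gives a test whose two error probabilities sum to at most $0.6$. This is impossible if the distance is at most $1/4$.

**Lemma 3.** *If $g$ is not collapsible, there are arbitrarily small $t>0$ for which $R_t$ is not a polynomial on any interval.*

*Proof.* Otherwise, by analyticity, $R_t$ is a polynomial for all small $t>0$. Since $R_t$ is the $i$-fold composition of $R_{t/i}$, its degree is an $i$th power for every $i$, and so equals one. Then $G'\circ g=\lim_{t\downarrow0}(R_t-R_0)/t$ is affine, and $g$ is collapsible. ∎

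We also use a standard duality. Suppose a continuous function $F$ on a compact set is not the restriction of a polynomial of degree at most $M$. Then there are two probability measures on the set with the same moments up to order $M$ and different means of $F$. Indeed, the Hahn–Banach theorem gives a signed measure that annihilates these polynomials but not $F$, and we normalize its positive and negative parts.

Three conventions apply to all lower bounds.

- The $Z_j$ are independent, uniform and irrelevant to everything else.
- If the claimed bound is of constant order, it follows from $N\ge1$ by reducing $c$.
- A construction can be *padded* to have more stages. Replace its outcome by a state in $\{\eta,1-\eta\}$ with the same conditional mean, keep this state to the end, and use it as the success probability of $Y$. The added blips are zero, the earlier blips are unchanged, and the likelihood stays affine in the $2\times2$ table.

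## Appendix B. Proofs of Theorem 1 and Corollary 1

### B.1 Upper bounds

Since $\mathbb EQ_j(X_j,A_j)=\mathbb EV_{j+1}$, with $V_{K+1}=Y$, telescoping gives
$$1\ge\mathbb EV_1-\mathbb EY=\sum_j\mathbb E[V_j-Q_j]\ge\eta^2\min_{g(I)}G'\,\sum_j\max_z|\psi_j(z)|. \tag{3}$$
The sum of the blips is therefore bounded, whatever $K$ is. Also, $Q_1(x,1)-Q_1(x,0)$ has the sign of $\psi_1(z)$, and its magnitude is at least $\delta\min_{g(I)}G'$.

*Collapsible links, or $K=1$.* For a collapsible link, the $R_t$ extend to a group of affine maps of $\mathbb R$. Backward induction with (2) gives
$$\mathbb E[R_{\mu_{j+1}+\dots+\mu_K}(Y)\mid X_1,A_1,\dots,X_j,A_j]=Q_j(X_j,A_j).$$
By (3), $\widetilde Y=R_{\mu_2+\dots+\mu_K}(Y)$ is bounded. When $K=1$, take $\widetilde Y=Y$ for any link.

In a trial, comparing the means of $\widetilde Y$ between the arms within each $z$ needs $C$ patients. In an observational study, apply Lemma 1 with $M=2$ to $T=(A_1,(1-A_1)\widetilde Y,A_1\widetilde Y)$. The quadratic
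$$\theta_3(1-\theta_1)-\theta_2\theta_1=\pi(1-\pi)(p_1-p_0)$$
has the required sign and is bounded away from zero. Hence $C\sqrt k$ patients suffice.

*Weighting.* In a trial, the variable $2(2A_1-1)Y\prod_{j\ge2}2\,\mathbb I(A_j=a_j^{opt})$ has conditional mean $Q_1(X_1,1)-Q_1(X_1,0)$ given $X_1$. Its second moment is at most $2^{K+1}$, so $C2^K$ patients suffice.

*Saturated regression.* Split the sample into $K+1$ batches of size $n'$. Let $\widehat Q_j(x,a)$ be the mean, over the cell $(x,a)$ in batch $j$, of $Y$ if $j=K$ and of $R_{\mu_{j+1}}\{\widehat Q_{j+1}(X_{j+1},A_{j+1})\}$ otherwise. Use $1/2$ for an empty cell. For $j\ge2$, project this estimate onto the interval $\{p\in I:R_{\mu_j}(p)\in I\}$, which contains the truth. For $j=1$, project onto $I$.

Let $e_j=\mathbb E|\widehat Q_j-Q_j|$, evaluated at an independent patient. A cell of probability $q$ with count $N$ satisfies $\mathbb E[1/\max(N,1)]\le2/(n'q)$, and there are at most $2Lk$ cells. On the interval above, $R_t'\le\exp(Bt)$ with $B=\max_{g(I)}|G''/G'|$. By (2),
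$$e_j\le\exp\{B\max_z|\psi_{j+1}(z)|\}\,e_{j+1}+2\sqrt{Lk/n'}, \tag{4}$$
where the first term is absent for $j=K$. By (3), $e_1\le CK\sqrt{k/n'}$.

For each $z$, take a patient with $Z_1=z$ from the last batch and report $g\{\widehat Q_1(X_1,1)\}-g\{\widehat Q_1(X_1,0)\}$. Its mean absolute error is at most $Ce_1$. Thus $CK^3k$ patients suffice, with no use of the propensity scores.

### B.2 The lower bound in a trial

Let $K\ge2$. Choose $M$ with $1/(M+1)\le\varepsilon$, and $\beta\in(0,1/2)$ with $h(\beta)\le\varepsilon$. Choose $\alpha>0$ with $[u_0-2\alpha,u_0+2\alpha]\subset g(I)$, and put $p_\pm=G(u_0\pm\alpha)$.

By Lemma 3 and duality, there are $t\in(0,\beta\alpha)$ and measures $\nu_0,\nu_1$ on $[p_-,p_+]$ with the same moments up to order $M$ such that
$$d=\int R_t\,d\nu_1-\int R_t\,d\nu_0>0.$$
None of these choices depends on $k$ or $K$. Set $r=\lceil\beta(K-1)\rceil$, $\gamma=t/r$ and $k'=\lfloor k/K\rfloor-3$.

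Under prior $b\in\{0,1\}$, draw $\theta_1,\dots,\theta_{k'}$ independently from $\nu_b$. Fix $\theta_0\in[p_-,p_+]$ so that $R_t(\theta_0)$ is midway between the two integrals. Patients are generated as follows.

1. The state $S_1$ is constant. If $A_1=0$, the patient gets label $\ell=0$. Otherwise $\ell$ is uniform on $\{1,\dots,k'\}$.
2. Let $D_j$ count the zeros among $A_2,\dots,A_j$. While $D_j<r$, the state $S_{j+1}$ is $(\ell,D_j)$, and we put $P_j=\theta_\ell$.
3. When $D_j$ first reaches $r$, draw $W\in\{p_-,p_+\}$ with mean $\theta_\ell$. From then on the state is $(W,D_j)$, and we put $P_j=W$.
4. The outcome has success probability $R_{t-\gamma D_K}(P_K)$.

Each stage has at most $(k'+3)K\le k$ states. Since $|t-\gamma D_j|\le\alpha$, all the probabilities below lie in $I$.

We claim that $V_{j+1}=R_{t-\gamma D_j}(P_j)$ for $1\le j<K$. Item 4 is the corresponding statement for the mean of $Y$. Arguing backwards, for $j\ge2$ we obtain
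$$Q_j(X_j,a)=R_{t-\gamma(D_{j-1}+1-a)}(P_{j-1}). \tag{5}$$
This is immediate unless $a=0$ and $D_{j-1}=r-1$. In that case the shift is $t-\gamma r=0$, and (5) reduces to $\mathbb E[W\mid\ell]=\theta_\ell$. Maximizing over $a$ continues the induction. Thus (1) holds with $\psi_2=\dots=\psi_K=\gamma$ under both priors.

At the first stage,
$$\psi_1=g\Big\{\frac1{k'}\sum_{\ell=1}^{k'}R_t(\theta_\ell)\Big\}-g\{R_t(\theta_0)\}. \tag{6}$$
Once $k'$ exceeds a constant, the average is within $d/4$ of its mean with probability at least $0.95$. On this event $|\psi_1|\ge d/(4\max_{g(I)}G')$, and the sign of $\psi_1$ differs between the priors.

If $D_K\ge r$, the parameter $\theta_\ell$ enters a patient's likelihood only through the draw of $W$, and so enters affinely. Apply Lemma 2 with $\mathcal B=\{D_K<r\}$. The binomial tail bound gives
$$\mathbb P(\mathcal B)\le2^{-(1-h(\beta))(K-1)}.$$
The total variation distance is therefore at most $1/4$ when $n\le c\min(2^K,k/K)^{1-\varepsilon}$. This proves (b).

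For the statement about nearly correct models, choose $p\in(p_-,p_+)$ with $R_t''(p)\ne0$. Use $M=1$, a point mass at $p$, and the uniform law on $\{p-\rho,p+\rho\}$. Then $|d|\asymp\rho^2$, and by (5) every $f_j$ is within $O(\rho)$ of a known function. Taking $k'$ large gives the statement.

### B.3 The lower bounds in an observational study

*The bound $\sqrt k$.* Mix two tables with blip zero in equal proportions, one having both a higher propensity score and a higher risk than the other. The averaged table has a positive blip. By continuity, this remains true when both tables are given the same small negative blip. The mixture and the point mass at its average then have equal first moments and blips of opposite sign. Take $S_1$ uniform on $k$ labels, pad, and apply Lemma 2 with $M=1$.

*The bound $k^{1-\varepsilon}$.* By padding, it suffices to treat $K=2$. Choose $t$ by Lemma 3, and a nondegenerate compact interval $U$ such that $U$ and $R_t(U)$ lie in $I$. Assign labels as in item 1, with $k'=k-1$. At the second stage, a label carries a propensity score $\pi\in I$ and success probabilities $p\in U$ and $R_t(p)$. Then $\psi_2=t$, and the likelihood is affine in
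$$\theta=(\pi,\ (1-\pi)p,\ \pi R_t(p)).$$

The value $V_2=R_t(p)$ is not a polynomial in $\theta$. Indeed, an identity $R_t(p)=F(\theta)$ would be polynomial in $\pi$, and so would extend to $\pi=0$. This would give $R_t(p)=F(0,p,0)$, contrary to the choice of $t$.

Duality now gives two priors with matched moments up to any order $M$ and different means of $V_2$. Give label $0$ the midway value. The argument following (6), with $\mathcal B$ empty, yields $N_{\rm dec}\ge ck^{M/(M+1)}$. This completes the proof of Theorem 1. ∎

### B.4 Proof of Corollary 1

When $L=1$, an optimal regime is a fixed sequence $a$. In a trial, the value of such a sequence is $\mathbb E[Y\mid(A_1,\dots,A_K)=a]$.

For a collapsible link, induction with (2) shows that this value is $G(u+\sum_ja_j\psi_j)$ for some constant $u$. Hence $\Delta_j=\mathbb E[2(2A_j-1)Y]$ has the sign of $\psi_j$, and $|\Delta_j|\ge c|\psi_j|$. Treat at stage $j$ if the sample version $\widehat\Delta_j$ is positive. The loss in value is at most $C\sum_j|\widehat\Delta_j-\Delta_j|$, whose mean is at most $CK/\sqrt n$.

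For any link, Bernstein's inequality and a union bound show that inverse probability weighting estimates all $2^K$ values to within $\delta/2$ from $CK2^K$ patients.

For the lower bound, use B.2 with $k'$ large. Also draw $\sigma_2,\dots,\sigma_K$ as independent fair bits, and let $D_j$ count the stages at which $A_i\ne\sigma_i$. The later blips become $\pm\gamma$.

Under any design fixed in advance, $\sigma_j$ is independent of a given patient's record up to and including $A_j$. So each patient's $D_K$ is still binomial after averaging over $\sigma$. The design contributes the same likelihood factors under both priors. Apply the argument of Lemma 2 given $\sigma$, and then average. A wrong first decision loses at least $d/4$ in value, which proves the bound. ∎

## Appendix C. Proof of Theorem 2

*Upper bound.* Put $\gamma=\Psi/(K-1)$ and $b_j=\mathbb I(A_j\ne a_j^{opt})$ for $j\ge2$. Each $b_j$ is a fair bit independent of the past. Hence $b=(b_2,\dots,b_K)$ is independent of $(X_1,A_1)$, and conditioning on $b$ leaves the transition probabilities unchanged.

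For $s\ge0$, the derivative $R_{-s}'(G(u))=G'(u-s)/G'(u)$ is nondecreasing in $u$ by log-concavity. So $R_{-s}$ is increasing and convex. Backward induction with (2) and Jensen's inequality gives
$$R_{-\gamma(b_{j+1}+\dots+b_K)}\{Q_j(X_j,A_j)\}\le\mathbb E[Y\mid X_j,A_j,b]\le Q_j(X_j,A_j).$$

Fix $\beta\in(0,\delta/\Psi)$ and keep the patients with $\sum_jb_j\le\beta(K-1)$. Suppose that $\psi_1(z)\ge\delta$. Given $X_1$, their success probability is at least $G(f_1+\delta-\beta\Psi)$ in arm 1 and at most $G(f_1)$ in arm 0. The gap is bounded below because $f_1\in g(I)$. The case $\psi_1(z)\le-\delta$ is symmetric. A bounded number of kept patients therefore suffices.

If $\delta>\Psi/2$, take $\beta=1/2$, so that each patient is kept with probability at least $1/2$. If $\delta<\Psi/2$, that probability is $2^{-(1-h(\beta))K+o(K)}$, and we let $\beta\uparrow\delta/\Psi$.

*Lower bound.* Fix $\beta$ with $\delta/\Psi<\beta<\min(1/2,w/\Psi)$. Put $r=\lceil\beta(K-1)\rceil$ and $t=r\gamma$, so that $t\to\beta\Psi$. Choose $p>\eta$ with $R_{\beta\Psi}(p)<1-\eta$. Use the construction of B.2, now with $p_-$ near 0, with $p_+$ near 1, and with $k'$ separate labels for each first-stage arm.

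In one arm, let every $\theta_\ell$ equal $p$. This arm has value $R_t(p)$. In the other arm, draw the $\theta_\ell$ independently from $\{p_-,p_+\}$ with mean $p$. As $k'\to\infty$, the value of this arm tends in probability to $\mathbb ER_t(\theta_\ell)$. This in turn tends to $p$ as $p_-\to0$ and $p_+\to1$, uniformly for bounded $t$.

For suitable $p_\pm$ and all large $K$ and $k'$, it follows that with probability at least $0.95$ both values lie in $I$ and $|\psi_1|>\delta$. Let the two priors exchange the roles of the arms. Their first moments agree, so Lemma 2 with $M=1$ and $k'\ge8n^2$ gives
$$N^*(\delta)\ge c\,2^{(1-h(\beta))(K-1)}.$$
Letting $\beta\downarrow\delta/\Psi$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

*Lower bounds.* If $1\le M<m$, there are $\gamma\ne\gamma'$ and measures on $\Gamma_\gamma$ and $\Gamma_{\gamma'}$ with the same moments up to order $M$. Use them as priors for the success probabilities of $k$ equally likely first-stage states, and pad. Lemma 2 gives $N_{\rm blip}(\delta)\ge ck^{M/(M+1)}$ for $\delta<|\gamma-\gamma'|/2$.

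Take $M=m-1$, or $M$ arbitrarily large if $m=\infty$. The same argument applies to $m^\dagger$. The remaining case follows from Theorem 1(c), since estimating $\psi_1$ accurately determines its sign.

*Upper bounds for $e<1$.* By the definition of the degree, the compact convex sets $\mathcal C_\gamma$ are pairwise disjoint. They vary continuously with $\gamma$ in the Hausdorff metric, so
$$\omega(\delta)=\inf_{|\gamma-\gamma'|\ge\delta}\operatorname{dist}(\mathcal C_\gamma,\mathcal C_{\gamma'})>0.$$

Suppose that all blips after stage $j$ have been estimated to within $\delta_{j+1}$. In a trial, the estimated rule is then wrong only where $|\psi_i(z)|\le\delta_{j+1}$. In the collapsible case, the pseudo-outcome is within $C\delta_{j+1}$ of the one computed from the true blips. Either way, $\mathbb E[T\mid X_j]$ is uniformly within $C\delta_{j+1}$ of the true arc or surface.

Put $\delta_1=\delta$. Successively choose $\delta_{j+1}\le\delta_j$ so small that this perturbation changes $\Phi_M$ by less than $\omega(\delta_j)/4$. By Lemma 1, $Ck^{1-1/M}$ patients make the sampling error smaller than $\omega(\delta_j)/4$, with failure probability at most $1/(4KL)$ for each $j$ and $z$. Then $\widehat\Phi$ is within less than $\omega(\delta_j)/2$ of $\mathcal C_{\psi_j(z)}$, and Step 5 has error less than $\delta_j$. Backward induction proves the bound.

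*Upper bound for $e=1$.* Use the saturated regressions of B.1 with response $\max_a\widehat Q_{j+1}(X_{j+1},a)$, projecting onto $I$. Then (4) holds with $1/\eta$ in place of the exponential factor. For fixed $K$, all blips are therefore estimated to within $\delta$ from $Ck$ patients. ∎

## Appendix E. Proof of Theorem 4

### E.1 The inequalities and the case $m=1$

Fixing $\pi=1/2$ gives $m\le m^\dagger$, and B.3 gives $m^\dagger\ge2$. For $a+b\le m$, the function $\{\pi(1-\pi)\}^mp_0^ap_1^b$ is a polynomial of degree $2m$ in the coordinates of $\Gamma^\dagger_\gamma$. So the moments up to order $2m$ on $\Gamma^\dagger_\gamma$ determine the moments up to order $m$ of a reweighted distribution on $\Gamma_\gamma$. Hence $m^\dagger\le2m$.

The mean of a distribution on $\Gamma_\gamma$ lies on some arc $\Gamma_{\gamma'}$. Thus $m=1$ exactly when every arc is convex as a set. By analyticity, this is collapsibility.

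### E.2 Finite degree implies an addition theorem

Let $m<\infty$ and $|\gamma|<w$. If no nonzero polynomial of degree at most $m$ vanished on $\Gamma_\gamma$, then $\mathcal C_\gamma$ would have an interior point. By continuity it would meet $\mathcal C_{\gamma'}$ for $\gamma'$ near $\gamma$, which is impossible. So such a polynomial exists.

Near $(G(u_0),G(u_0))$, define the symmetric function $\Theta(p,q)=G\{g(p)+g(q)-u_0\}$. We have shown that it is algebraic in each variable separately. A classical determinant argument (see Bochner and Martin, 1948, Chapter IX) shows that it is jointly algebraic.

For each $q$, consider the matrix with rows indexed by $p$, columns indexed by $(a,b)$ with $a+b\le m$, and entries $p^a\Theta(p,q)^b$. Its columns are linearly dependent. Choose a largest minor that is nonzero for some $q$, and let its rows be $p_1,\dots,p_s$. Border it with a variable row $p$ and one more column. The resulting determinant vanishes identically, which gives
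$$\sum_{a,b}c_{ab}(q)\,p^a\,\Theta(p,q)^b=0.$$
The $c_{ab}$ are not all zero. They are polynomials in the algebraic functions $\Theta(p_i,\cdot)$, so they are algebraic. Hence $\Theta$ is algebraic in $(p,q)$, which is the addition theorem.

### E.3 An addition theorem implies finite degree

Let $D$ be the degree of $E$. For all but finitely many small $\gamma$, the addition theorem makes the functions $u\mapsto G(u)^aG(u+\gamma)^b$, $a+b\le D$, linearly dependent. Their Wronskian is analytic on a connected domain in $(u,\gamma)$, so it vanishes identically. Thus, for every $|\gamma|\le w$, an irreducible real polynomial $P_\gamma$ of degree at most $D$ vanishes on the whole graph of $R_\gamma$. By Bézout's theorem, it divides every polynomial that vanishes on a nondegenerate piece of that graph.

Suppose that $m=\infty$. Then for each $i$ there are $\gamma_i<\gamma_i'$, and measures $\nu_i,\nu_i'$ on the corresponding arcs, with the same moments up to order $i$. Pass to a subsequence along which all four converge. The limiting measures have the same moments and compact support, so they are equal. Hence $\gamma_i$ and $\gamma_i'$ have a common limit $\gamma_0$. Along a further subsequence, one of two cases holds.

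**Case 1: $\gamma_i$ and $\gamma_i'$ lie strictly on the same side of $\gamma_0$.** We treat $\gamma_0<\gamma_i<\gamma_i'$, as the other side is symmetric.

For large $i$, the polynomials $P_{\gamma_i}$ and $P_{\gamma_i'}$ are proportional. Otherwise, integrating their squares shows that both measures are supported on their common zeros, of which there are at most $D^2$. Polynomial interpolation then gives $\nu_i=\nu_i'$, which is impossible because the arcs are disjoint.

For parameters in a small closed neighbourhood of $\gamma_0$, consider the graphs of $R_\gamma$ over a fixed nondegenerate compact interval. Write $\gamma\sim\gamma'$ if the same polynomials of degree at most $D$ vanish on both graphs. Each equivalence class has at most $D$ members, since its graphs meet a vertical line in distinct zeros of one irreducible polynomial.

This relation is definable from restricted analytic functions. We use the o-minimality of that structure (van den Dries, 1986): definable subsets of $\mathbb R$ are finite unions of points and intervals, and bounded definable functions have one-sided limits.

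Let $\sigma(\gamma)$ be the next member of the class of $\gamma$. It is defined at every $\gamma_i$ with $i$ large, and so on some interval $(\gamma_0,\gamma_0+\xi)$. Since $\gamma_i<\sigma(\gamma_i)\le\gamma_i'$, its right limit at $\gamma_0$ is $\gamma_0$. Starting close enough to $\gamma_0$, we can therefore iterate $\sigma$ a total of $D$ times. This produces $D+1$ members of one class, a contradiction.

**Case 2: $\gamma_i\le\gamma_0\le\gamma_i'$.** We construct polynomials of bounded degree with opposite strict signs on the two arcs. This contradicts the equality of moments.

Write $\Delta=\gamma_i'-\gamma_i$, $P=P_{\gamma_0}$, $P'=\partial P/\partial p_1$ and $R=R_{\gamma_0}$. Work on a fixed nondegenerate compact interval $U$ in the domain of $R$ that contains the $p_0$-values of both arcs for large $i$. Put
$$v=p_1-R(p_0),\qquad a(p_0)=P'(p_0,R(p_0))^2.$$
The function $a$ is analytic. It is not identically zero, because $P$ does not divide $P'$.

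Let $\dot R=\partial_\gamma R_\gamma|_{\gamma_0}$, which is positive on $U$. On $\Gamma_\gamma$ we have $v=(\gamma-\gamma_0)\dot R+O((\gamma-\gamma_0)^2)$. Fix a polynomial $b$ with $|b-\dot R|\le\frac12\min_U\dot R$ on $U$, and put
$$B=\{(\gamma_i+\gamma_i')/2-\gamma_0\}\,b(p_0).$$
For large $i$, the function $v-B$ has opposite signs on the two arcs. On both arcs $|v-B|\ge c_0\Delta$ for a constant $c_0>0$, and $|v|+|B|=O(\Delta)$. Taylor expansion in $p_1$ gives, for a constant $C_0>0$,
$$|(P-BP')P'-(v-B)a|\le C_0\Delta^2.$$

Set $\Lambda=2C_0/c_0$. There is a polynomial $q$ with $|R-q|\le c_0a/(2\Lambda)$ on $U$. To see this, let $\chi$ be a polynomial with the same zeros and multiplicities as $a$ on $U$, so that $|\chi|\le Ca$. By Hermite interpolation, $R$ is a polynomial plus $\chi$ times a continuous function. Approximate that function uniformly by a polynomial.

Now define
$$F=(P-BP')P'+\Lambda\Delta\,\{p_1-q(p_0)-B\}.$$
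Its degree is bounded independently of $i$. On both arcs,
$$|F-(v-B)(a+\Lambda\Delta)|\le C_0\Delta^2+\tfrac12c_0\Delta a=\tfrac12c_0\Delta\,(a+\Lambda\Delta).$$
So $F$ has the strict sign of $v-B$, as required. ∎

## Appendix F. The robit link with two degrees of freedom

Here $s=2G(u)-1=u/\sqrt{2+u^2}$. In this appendix, write $u_a=g(p_a)$, $s_a=2p_a-1$ and $\tau=u_0+u_1$. For $\gamma>0$, define
$$P_\gamma=(1-s_0^2)^2(1-s_1^2)^2\,\{(u_1-u_0)^2-\gamma^2\}\,(\tau^2-\gamma^2).$$
The product of the last two factors is $(u_1^2-u_0^2)^2-2\gamma^2(u_0^2+u_1^2)+\gamma^4$, and $u_a^2=2s_a^2/(1-s_a^2)$. So $P_\gamma$ is a polynomial of degree 8 in $(s_0,s_1)$, with leading term $(\gamma^4+8\gamma^2)s_0^4s_1^4$. It vanishes on $\Gamma_\gamma$.

*Order 9 suffices.* Suppose that $\nu$ on $\Gamma_\gamma$ and $\nu'$ on $\Gamma_{\gamma'}$ have the same moments up to order 9, with $\gamma\ne\gamma'$. The mean of $p_1-p_0$ shows that the two blips have the same nonzero sign. By symmetry we may take it to be positive.

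On $\Gamma_{\gamma'}$, the difference $s_1-s_0$ is a strictly decreasing function of $|\tau|$. Hence, for a suitable constant $b$, the linear function $b-(s_1-s_0)$ has the sign of $\tau^2-\gamma^2$ there. Its product with $P_\gamma$ vanishes on $\Gamma_\gamma$, and has one strict sign on $\Gamma_{\gamma'}$ except where $\tau=\pm\gamma$. So $\nu'$ is supported on at most two points. Integrating the product of the squared distances to these points shows that $\nu$ is supported on them too, a contradiction.

*Order 8 does not suffice.* We first show that $P_\gamma$ is the minimal polynomial of $\Gamma_\gamma$. Analytic continuation in $u_0$ around $i\sqrt2$, or around $-\gamma+i\sqrt2$, changes the sign of $s_0$ alone or of $s_1$ alone. The minimal polynomial is divisible by neither variable, so it is even in each.

As a polynomial in $(s_0^2,s_1^2)$, $P_\gamma$ is irreducible. Indeed, it is obtained from an irreducible parabola in $(u_0^2,u_1^2)$ by fractional linear substitutions, and it has no factor $1-s_a^2$. Hence $P_\gamma$ is minimal. For $M=8$, the affine hull of $\mathcal C_\gamma$ is therefore the hyperplane on which $P_\gamma$ has mean zero.

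Take $\gamma<w/2$, so that $H=(1-s_0^2)^2(1-s_1^2)^2(\tau^2-\gamma^2)$ takes both signs on $\Gamma_\gamma$. Choose $\nu$ with full support on $\Gamma_\gamma$ and $\int H\,d\nu=0$. Its moment vector lies in the relative interior of $\mathcal C_\gamma$.

As $\gamma'\uparrow\gamma$, move $\nu$ to $\Gamma_{\gamma'}$ while keeping $\tau$ fixed. Add a point mass of vanishing weight to restore a zero mean of $H$, and normalize to obtain $\nu'$. Then
$$\int P_\gamma\,d\nu'=(\gamma'^2-\gamma^2)\int H\,d\nu'=0.$$
So the moment vector of $\nu'$ lies in the same hyperplane and converges to that of $\nu$. For $\gamma'$ close to $\gamma$ it belongs to both $\mathcal C_\gamma$ and $\mathcal C_{\gamma'}$. Therefore $m=9$. ∎
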